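\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.15in]{geometry}

\newcommand{\no}{\mathit{not}\,}
\newcommand{\ar}{\leftarrow}
\newcommand{\cl}{\mathit{cl}}
\newcommand{\bigor}{\mathop{\textrm{\LARGE ;}}\limits}
\newcommand{\bigand}{\mathop{\textrm{\LARGE ,}}\limits}

\newtheorem{theorem}{Theorem}
\newtheorem{restated}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{Weight Constraints as Nested Expressions: A Direct Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ferraris and Lifschitz translated logic programs with weight constraints,
whose weights are nonnegative reals, into programs with nested expressions,
and proved that the answer sets are preserved. We give a proof of their
theorem, in its original generality, that takes about a page and uses only the
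definitions. It needs no intermediate program, no reasoning in the logic of
here-and-there, and no theorem on strong equivalence. The same calculation
proves that their nondisjunctive translation is sound. With one induction
added, it does the same for their nonnested translation, without the
completion lemma or the lemma on explicit definitions.
\end{abstract}

\section{Introduction}

Answer sets were first defined for rules with a single atom in the
head~\cite{gl88}. This note concerns two generalizations. In programs with
nested expressions~\cite{ltt99}, heads and bodies are formulas. In programs
with weight constraints~\cite{ns00,sns02}, they place bounds on sums of
weights. For example, the one-rule program
\begin{equation}\label{ex1}
1\leq\{a=1,\ b=1\}
\end{equation}
has three answer sets: $\{a\}$, $\{b\}$ and $\{a,b\}$. The formula $a;b$
expresses the same bound, but as a program it loses the third answer set. We
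recover that set by conjoining ``choice terms'':
\begin{equation}\label{ex2}
(a;\no a),\ (b;\no b),\ (a;b).
\end{equation}

Ferraris and Lifschitz~\cite{fl05} turned this pattern into a translation
$[\Omega]$ of any program~$\Omega$ with weight constraints (with nonnegative
weights). Their main theorem says that $\Omega$ and $[\Omega]$ have the same
answer sets. They also defined a nondisjunctive translation $[\Omega]^{nd}$
and a nonnested translation $[\Omega]^{nn}$, which uses new atoms.

Their proof of the main theorem passes through $[\Omega]^{nd}$. A derivation in
the logic of here-and-there, together with the characterization of strong
equivalence from~\cite{lpv01}, replaces $[\Omega]$ by $[\Omega]^{nd}$. A result
from~\cite{ltt99} separates off the rules with the head~$\bot$, and the two
resulting parts are compared with $\Omega$ one at a time. The argument takes
seven lemmas and two propositions, besides the quoted results.

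We show that this detour is unnecessary. To test whether $Z$ is an answer set,
one looks only at subsets $Y$ of $Z$. If such a subset satisfies the reducts of
the choice terms of a rule, then it agrees with $Z$ on all positive elements of
the head. The head therefore has the same weight in $Y$ as in $Z$, and its
bounds become a condition on $Z$ alone. It follows that, when $Z$ satisfies
$\Omega$, the reducts of $\Omega$ and of $[\Omega]$ are satisfied by the same
subsets of $Z$, and that is essentially the whole proof. The soundness of
$[\Omega]^{nd}$ is then a consequence of the calculation instead of a step in
it. For $[\Omega]^{nn}$ we write down the values of the new atoms explicitly.
This replaces the completion lemma, the lemma on explicit definitions and the
further derivations in the logic of here-and-there used in~\cite{fl05}.

The translations, the two theorems and the proposition below all belong to
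Ferraris and Lifschitz; only the shorter proofs are offered as new. Several
ingredients are known as well. Our Lemmas~\ref{lem:constraint}
and~\ref{lem:rule}(a) condense calculations made in Proposition~1 and
Lemmas~1--3 and~6 of~\cite{fl05}. The saving comes from
Lemma~\ref{lem:rule}(b), which evaluates the translated head directly. Working
with pairs $Y\subseteq Z$ is Turner's method of SE-models~\cite{tur03}, which he
applied to each of the two languages in order to characterize strong
equivalence. The condition on heads in Lemma~\ref{lem:rule} is close to the one
that defines the $M$-maximal models of Liu and Truszczy\'nski~\cite{lt06}. The
different behavior of lower and upper bounds in Lemma~\ref{lem:constraint}
appears in Ferraris's treatment of monotone and antimonotone
aggregates~\cite{fer11}, and a here-and-there form of it has been checked in
Lean~\cite{lean26}. Liu and You~\cite{ly13} also argue by comparing reducts, but
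for another translation and another semantics. Finally, extending a set by the
intended values of auxiliary atoms is a standard device; see, for
instance,~\cite{jo07,afg15}.

Sections~\ref{sec:nested} and~\ref{sec:weight} recall the two languages.
Section~\ref{sec:trans} defines the translations and states the results, which
are proved in Section~\ref{sec:proofs}. The proof of the main theorem is
contained in Section~\ref{sec:proof1}.

\section{Programs with Nested Expressions}\label{sec:nested}

\subsection{Syntax}

A \emph{literal} is an atom $a$ or its classical negation $\neg a$.
\emph{Formulas} are obtained from literals, $\top$ and $\bot$ by negation as
failure ($\no F$), conjunction ($F,G$) and disjunction ($F;G$). An empty
conjunction means $\top$, and an empty disjunction means $\bot$. A
\emph{program with nested expressions} is a set, possibly infinite, of rules
$F\ar G$ in which the head $F$ and the body $G$ are formulas. We write $F$ for
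$F\ar\top$.

\subsection{Semantics}

A set $Z$ of literals is \emph{consistent} if it contains no pair $a,\neg a$.
Such a set \emph{satisfies} a literal $l$, written $Z\models l$, if $l\in Z$.
Satisfaction extends to formulas, rules and programs by the classical truth
tables, with $\mathit{not}$ read as negation and $\ar$ as implication.

The \emph{reduct} $F^Z$ results from $F$ when each outermost subformula of the
form $\no G$ is replaced by its truth value in $Z$, that is, by $\bot$ if
$Z\models G$ and by $\top$ otherwise. In particular, $Z\models F^Z$ iff
$Z\models F$. The reduct $\Pi^Z$ of a program is formed by doing this in every
head and body. A consistent set $Z$ is an \emph{answer set} for $\Pi$ if it
satisfies $\Pi^Z$ and none of its proper subsets does.

Programs $\Pi_1$ and $\Pi_2$ are \emph{strongly equivalent} if
$\Pi_1\cup\Pi$ and $\Pi_2\cup\Pi$ have the same answer sets for all
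programs~$\Pi$.

\section{Programs with Weight Constraints}\label{sec:weight}

\subsection{Syntax}

A \emph{rule element} is either a literal $l$ (a \emph{positive} element) or an
expression $\no l$ (a \emph{negative} element). A \emph{weight constraint} has
the form $L\leq S\leq U$, where the bounds $L$, $U$ are real numbers or
$\pm\infty$, and $S$ is a list
\begin{equation}\label{list}
\{c_1=w_1,\dots,c_m=w_m\}\qquad(m\geq0)
\end{equation}
of rule elements $c_i$ with \emph{nonnegative} real weights $w_i$. An omitted
lower bound is $-\infty$, and an omitted upper bound is $+\infty$. A
\emph{program with weight constraints} is a set, possibly infinite, of rules
\begin{equation}\label{rule}
C_0\ar C_1,\dots,C_n\qquad(n\geq0),
\end{equation}
where each $C_i$ is a weight constraint $L_i\leq S_i\leq U_i$. The rule
elements in $S_0$, which may be of either sign, are the \emph{head elements}
of~(\ref{rule}).

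\subsection{Semantics}

A consistent set $Z$ satisfies $L\leq S\leq U$ if the sum of the weights $w_i$
with $Z\models c_i$ lies between $L$ and $U$, inclusive. It satisfies
rule~(\ref{rule}) if it satisfies $C_0$ or violates one of $C_1,\dots,C_n$, and
it satisfies a program if it satisfies all of its rules.

The reduct $(L\leq S)^Z$ is the constraint $L-N\leq S^+$, where $S^+$ is the
part of $S$ with positive elements, and $N$ is the total weight of the negative
elements of $S$ that $Z$ satisfies. If $Z$ violates one of the upper bounds
$S_i\leq U_i$ with $1\leq i\leq n$, then the reduct of~(\ref{rule}) is empty.
Otherwise it consists of the rules
\begin{equation}\label{wreduct}
l\ar(L_1\leq S_1)^Z,\dots,(L_n\leq S_n)^Z
\end{equation}
for the positive head elements $l$ that belong to $Z$. The reduct $\Omega^Z$ of
a program $\Omega$ collects the reducts of all its rules.

The bodies of rules~(\ref{wreduct}) remain satisfied when a set grows, so there
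is a least set satisfying $\Omega^Z$, its \emph{deductive closure}
$\cl(\Omega^Z)$. A consistent set $Z$ is an \emph{answer set} for $\Omega$ if
$Z\models\Omega$ and $\cl(\Omega^Z)=Z$. The second condition says that $Z$
satisfies $\Omega^Z$ and none of its proper subsets does. For example, the
reduct of~(\ref{ex1}) relative to $\{a,b\}$ consists of the facts $a$ and $b$,
so $\{a,b\}$ is an answer set.

\section{Translations}\label{sec:trans}

The three translations in this section are those of~\cite{fl05}.

\subsection{Basic Translation}

For a list $S$ of the form~(\ref{list}), let
\[
[L\leq S]\;=\bigor_{I:\ L\leq\sum_{i\in I}w_i}\Big(\bigand_{i\in I}c_i\Big),
\qquad\qquad
[U<S]\;=\bigor_{I:\ U<\sum_{i\in I}w_i}\Big(\bigand_{i\in I}c_i\Big).
\]
Here $I$ ranges over subsets of $\{1,\dots,m\}$, and the large semicolon and
comma denote disjunction and conjunction. A constraint is translated
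by\footnote{In~\cite{fl05} the conjunctive term for an omitted bound may be left
out. This makes no difference, because that term and its reducts are satisfied
by every consistent set.}
\[
[L\leq S\leq U]\;=\;[L\leq S],\ \no[U<S].
\]
The program $[\Omega]$ has, for each rule~(\ref{rule}) of $\Omega$, the rule
\begin{equation}\label{basic}
(l_1;\no l_1),\dots,(l_p;\no l_p),[C_0]\ \ar\ [C_1],\dots,[C_n],
\end{equation}
where $l_1,\dots,l_p$ list the positive head elements of~(\ref{rule}). We call
the formulas $l_j;\no l_j$ \emph{choice terms}. After redundant terms are
removed, the translation of~(\ref{ex1}) is~(\ref{ex2}).

\begin{theorem}\label{th1}
Let $\Omega$ be a program with weight constraints (all weights nonnegative). A
consistent set of literals is an answer set for $\Omega$ iff it is an answer
set for $[\Omega]$.
\end{theorem}

\subsection{Nondisjunctive Translation}

The program $[\Omega]^{nd}$ has, in place of~(\ref{basic}), the rules
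\begin{equation}\label{nd}
\begin{array}{l}
l_j\ar\no\no l_j,[C_1],\dots,[C_n]\qquad(1\leq j\leq p),\\[2pt]
\bot\ar\no[C_0],[C_1],\dots,[C_n].
\end{array}
\end{equation}

\begin{proposition}\label{prop:nd}
The translations $[\Omega]$ and $[\Omega]^{nd}$ of a program $\Omega$ with
weight constraints (all weights nonnegative) are strongly equivalent.
\end{proposition}

\subsection{Eliminating Nested Expressions}

The third translation uses atoms that do not occur in $\Omega$: \emph{negation
atoms} $q_{\no l}$ and \emph{weight atoms} $q_{t\leq S}$ and $q_{t<S}$. For a
list~(\ref{list}) with $m>0$, let $S'$ be $S$ without its last entry. The
\emph{defining rules} of the new atoms are
\begin{align}
&q_{\no l}\ar\no l; \label{dneg}\\[3pt]
&q_{t\leq S} &&\text{if } t\leq0, \label{dfact}\\
&q_{t\leq S}\ar q_{t\leq S'}\quad\text{and}\quad
 q_{t\leq S}\ar c_m,\,q_{t-w_m\leq S'}
 &&\text{if } 0<t\leq w_1+\dots+w_m; \label{drec}\\[3pt]
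&q_{t<S} &&\text{if } t<0, \notag\\
&q_{t<S}\ar q_{t<S'}\quad\text{and}\quad
 q_{t<S}\ar c_m,\,q_{t-w_m<S'}
 &&\text{if } 0\leq t<w_1+\dots+w_m. \notag
\end{align}
For other values of $t$, a weight atom has no defining rules. With
rule~(\ref{rule}) we associate the conjunction
\[
B\;=\;q_{L_1\leq S_1},\ \no q_{U_1<S_1},\ \dots,\
      q_{L_n\leq S_n},\ \no q_{U_n<S_n}
\]
and the rules
\begin{equation}\label{nn}
\begin{array}{l}
l_j\ar\no q_{\no l_j},\,B\qquad(1\leq j\leq p),\\[2pt]
\bot\ar\no q_{L_0\leq S_0},\,B,\\[2pt]
\bot\ar q_{U_0<S_0},\,B.
\end{array}
\end{equation}
The program $[\Omega]^{nn}$ is the smallest one that includes~(\ref{nn}) for
each rule of $\Omega$, and includes the defining rules of every new atom that
occurs in it. The set of these new atoms is denoted by $Q$.

\begin{theorem}\label{th2}
Let $\Omega$ be a program with weight constraints (all weights nonnegative).
The map $X\mapsto X\setminus Q$ is a bijection from the answer sets for
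$[\Omega]^{nn}$ onto the answer sets for $\Omega$.
\end{theorem}

\section{Proofs of Theorems}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{th1}}\label{sec:proof1}

Fix a consistent set $Z$ of literals. Throughout, $Y$ is a subset of $Z$. For a
list~(\ref{list}), define
\[
S(Y)=\sum_{i:\ Y\models c_i^Z}w_i .
\]
Thus positive elements are evaluated in $Y$, and negative elements in $Z$. In
particular, $Z$ satisfies $L\leq S\leq U$ iff $L\leq S(Z)\leq U$. Since weights
are nonnegative, $S(Y)\leq S(Z)$.

\begin{lemma}\label{lem:constraint}
$Y\models[L\leq S\leq U]^Z$ iff $L\leq S(Y)$ and $S(Z)\leq U$.
\end{lemma}

\begin{proof}
The set $Y$ satisfies $[L\leq S]^Z$ iff some subset $I$ of
$\{i: Y\models c_i^Z\}$ has weight at least $L$. The heaviest subset is the
whole set, so this means $L\leq S(Y)$. In the same way, $Z\models[U<S]$ iff
$U<S(Z)$. Hence $(\no[U<S])^Z$ is $\top$ if $S(Z)\leq U$, and is $\bot$
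otherwise.
\end{proof}

Say that $Y$ \emph{activates} rule~(\ref{rule}) if $L_i\leq S_i(Y)$ and
$S_i(Z)\leq U_i$ for $i=1,\dots,n$. Let $H$ be the set of those positive head
elements of the rule that belong to $Z$. By the definition of $S_0(Y)$,
\begin{equation}\label{key}
H\subseteq Y\quad\text{implies}\quad S_0(Y)=S_0(Z).
\end{equation}

\begin{lemma}\label{lem:rule}\leavevmode
\begin{enumerate}
\item[(a)] $Y\models\Omega^Z$ iff, for every rule of $\Omega$ that $Y$
activates, $H\subseteq Y$.
\item[(b)] $Y\models[\Omega]^Z$ iff, for every rule of $\Omega$ that $Y$
activates, $H\subseteq Y$ and $Z\models C_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) A rule contributes to $\Omega^Z$ only when $S_i(Z)\leq U_i$ for
$i=1,\dots,n$, and then it contributes~(\ref{wreduct}) for each $l\in H$.
Moreover, $Y\models(L_i\leq S_i)^Z$ iff $L_i\leq S_i(Y)$, because the reduct
subtracts the same number $N$ from both sides of this inequality.

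(b) By Lemma~\ref{lem:constraint}, $Y$ satisfies the reduct of the body
of~(\ref{basic}) iff it activates~(\ref{rule}). In the head, $(l;\no l)^Z$ is
$l;\bot$ when $l\in Z$ and $l;\top$ otherwise. So $Y$ satisfies the reducts of
all choice terms iff $H\subseteq Y$. In that case, by~(\ref{key}) and
Lemma~\ref{lem:constraint}, $Y\models[C_0]^Z$ iff $L_0\leq S_0(Z)\leq U_0$,
that is, iff $Z\models C_0$.
\end{proof}

\begin{restated}
Let $\Omega$ be a program with weight constraints (all weights nonnegative). A
consistent set of literals is an answer set for $\Omega$ iff it is an answer
set for $[\Omega]$.
\end{restated}

\begin{proof}
The set $Z$ activates a rule iff it satisfies the body of that rule. So
Lemma~\ref{lem:rule}(b) with $Y=Z$ shows that $Z\models[\Omega]^Z$ iff
$Z\models\Omega$. If $Z\not\models\Omega$, then $Z$ is therefore an answer set
for neither program.

Suppose that $Z\models\Omega$. A rule activated by $Y$ is also activated by
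$Z$, since $S_i(Y)\leq S_i(Z)$, and so $Z$ satisfies its head $C_0$. Hence the
conditions in parts (a) and (b) of Lemma~\ref{lem:rule} coincide: $\Omega^Z$ and
$[\Omega]^Z$ are satisfied by the same subsets of $Z$. Thus $Z$ is a minimal
set satisfying one of these reducts iff it is a minimal set satisfying the
other.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:nd}}

\begin{proof}
The reduct of $\no\no l_j$ is $\top$ if $l_j\in Z$, and $\bot$ otherwise. The
reduct of $\no[C_0]$ is $\bot$ if $Z\models C_0$, and $\top$ otherwise, by
Lemma~\ref{lem:constraint} with $Y=Z$. So $Y$ satisfies the reducts of
rules~(\ref{nd}) iff either it does not activate~(\ref{rule}), or
$H\subseteq Y$ and $Z\models C_0$. This is the condition in
Lemma~\ref{lem:rule}(b). Hence, for every $Z$, the reducts of $[\Omega]^{nd}$
and $[\Omega]$ are satisfied by the same subsets of $Z$. That remains true when
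the reduct of any other program is added to both.
\end{proof}

\subsection{Proof of Theorem~\ref{th2}}

Write $\Gamma$ for $[\Omega]^{nn}$. Let $\Delta$ be the set of its defining
rules, and $\Pi$ the set of its rules~(\ref{nn}). Call a consistent set of
literals \emph{old} if it contains neither $q$ nor $\neg q$ for any $q\in Q$.
Fix an old set $Z$, and extend each $Y\subseteq Z$ by the intended values of the
new atoms:
\[
Y^*=Y\cup\{q_{\no l}\in Q: l\notin Z\}
     \cup\{q_{t\leq S}\in Q: t\leq S(Y)\}
     \cup\{q_{t<S}\in Q: t<S(Y)\}.
\]
Then $Y^*\setminus Q=Y$ and $Y^*\subseteq Z^*$, and $Z^*$ is consistent.

\begin{lemma}\label{lem:least}
Let $V$ be a set of literals with $V\setminus Q=Z$.
\begin{enumerate}
\item[(a)] $Y^*\models\Delta^V$.
\item[(b)] If $X\setminus Q=Y$ and $X\models\Gamma^V$, then $Y^*\subseteq X$
and $Y^*\models\Gamma^V$.
\end{enumerate}
\end{lemma}

\begin{proof}
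In $\Delta$, negation as failure is applied only to literals from $\Omega$, so
$\Delta^V=\Delta^Z$. The reduct of~(\ref{dneg}) is the fact $q_{\no l}$ if
$l\notin Z$, and has the body $\bot$ otherwise. Hence $Y^*$ satisfies it, and
every negation atom of $Y^*$ belongs to $X$. For the atoms $q_{t\leq S}$ we use
the recurrence, valid for $m>0$,
\begin{equation}\label{rec}
t\leq S(Y)\quad\text{iff}\quad
t\leq S'(Y)\ \text{ or }\
\big(Y\models c_m^Z\text{ and }t-w_m\leq S'(Y)\big).
\end{equation}
The atoms $q_{t<S}$ are handled identically, using~(\ref{rec}) with $<$ in place
of $\leq$.

(a) The set $Y^*$ satisfies~(\ref{dfact}) because $S(Y)\geq0$. It satisfies the
reducts of~(\ref{drec}) by the right-to-left direction of~(\ref{rec}).

(b) We show by induction on the length $m$ of $S$ that $q_{t\leq S}\in Y^*$
implies $q_{t\leq S}\in X$. If $t\leq0$, this atom is a fact of $\Delta$.
Otherwise $0<t\leq S(Y)\leq w_1+\dots+w_m$, so $m>0$, both rules~(\ref{drec})
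are in $\Delta$, and their weight atoms are in $Q$. By~(\ref{rec}) and the
induction hypothesis, $X$ satisfies the reduct of the body of one of these
rules. So $X$ contains its head.

Thus $Y^*\subseteq X$, and the two sets differ only in atoms from $Q$. Deleting
such atoms from $X$ cannot make the body of a rule of $\Pi^V$ true, as it
contains no negation as failure. Nor can it make the head false, as that is
$\bot$ or a literal from $\Omega$. Hence $Y^*\models\Pi^V$, and
$Y^*\models\Gamma^V$ by~(a).
\end{proof}

\begin{lemma}\label{lem:same}
$Y^*\models\Gamma^{Z^*}$ iff $Y\models[\Omega]^Z$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:least}(a), we need only consider rules~(\ref{nn}). The
definitions of $Y^*$ and $Z^*$ show that $Y^*\models B^{Z^*}$ iff $Y$
activates~(\ref{rule}). When it does, the reducts of the three lines
of~(\ref{nn}) are satisfied by $Y^*$ iff, respectively,
\[
H\subseteq Y,\qquad L_0\leq S_0(Z),\qquad S_0(Y)\leq U_0 .
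\]
By~(\ref{key}), these three conditions together say that $H\subseteq Y$ and
$Z\models C_0$. Now apply Lemma~\ref{lem:rule}(b).
\end{proof}

\begin{restated}
Let $\Omega$ be a program with weight constraints (all weights nonnegative).
The map $X\mapsto X\setminus Q$ is a bijection from the answer sets for
$[\Omega]^{nn}$ onto the answer sets for $\Omega$.
\end{restated}

\begin{proof}
By minimality, an answer set contains only literals that occur in the program.
So every answer set for $\Omega$ is old, and so is $Z=X\setminus Q$ for any
answer set $X$ for $\Gamma$. For such an $X$, Lemma~\ref{lem:least}(b) with
$V=X$ and $Y=Z$ gives $Z^*\subseteq X$ and $Z^*\models\Gamma^X$, whence $X=Z^*$.
In view of Theorem~\ref{th1}, it remains to show for each old $Z$ that $Z^*$ is
an answer set for $\Gamma$ iff $Z$ is an answer set for $[\Omega]$.

By Lemma~\ref{lem:same}, $Z^*\models\Gamma^{Z^*}$ iff $Z\models[\Omega]^Z$. By
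the same lemma, if a proper subset $Y$ of $Z$ satisfies $[\Omega]^Z$, then the
proper subset $Y^*$ of $Z^*$ satisfies $\Gamma^{Z^*}$. Conversely, let a proper
subset $X$ of $Z^*$ satisfy $\Gamma^{Z^*}$, and put $Y=X\setminus Q$.
Lemma~\ref{lem:least}(b) with $V=Z^*$ gives $Y^*\subseteq X$ and
$Y^*\models\Gamma^{Z^*}$. The first of these shows that $Y$ is a proper subset
of $Z$. The second shows, by Lemma~\ref{lem:same}, that $Y\models[\Omega]^Z$.
\end{proof}

\section{Conclusion}

The soundness of all three translations rests on one condition on a subset $Y$
of a candidate answer set $Z$: whenever $Y$ activates a rule, $Y$ contains the
positive head elements that belong to $Z$, and $Z$ satisfies the head. The
reducts of $[\Omega]$ and $[\Omega]^{nd}$ express this condition exactly. The
reduct of $[\Omega]^{nn}$ expresses it once the new atoms have their intended
values. The definition of an answer set for $\Omega$ imposes its two halves
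separately, one through $\Omega^Z$ and the other through the requirement
$Z\models\Omega$. The proofs cover the whole language of~\cite{fl05}, including
infinite programs, nonnegative real weights, classical negation and negative
head elements.

\end{document}
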